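\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\LHJ}{\mathcal{L}_{\mathrm{HJ}}}
\newcommand{\LMMD}{\mathcal{L}_{\mathrm{MMD}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}

\title{A Short Stability Proof for Hamilton--Jacobi\\ Characteristic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
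Park, Liu, Zhou and Osher learn optimal transport (OT) maps by minimizing an implicit Hamilton--Jacobi (HJ) loss together with a maximum mean discrepancy (MMD). Their main estimate bounds the error in the Gaussian setting by $C(\LHJ^{1/3}+\LMMD^{1/4})$. We give a short proof based on one observation: the matrix measuring the mismatch between forward and backward characteristics is almost idempotent, so it stays small if it starts at zero. The proof improves the exponent $1/4$ to $1/2$, and the resulting exponents are optimal. The original statement needs one correction, since the constant must also depend on the smallest eigenvalue of the source covariance. We show this by an example and make the dependence explicit. We also give a short proof of the companion consistency theorem, whose monotonicity hypothesis turns out to be automatic for potentials with a continuous Hessian.
\end{abstract}

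\section{Introduction}
For the quadratic cost, optimal transport moves mass along the straight characteristics of an HJ equation. The neural characteristic flow of \citet{park2026ncf} uses this fact to obtain the forward and backward OT maps from a single potential. Its loss has two terms. One penalizes the residual of an implicit solution formula, and the other compares the transported source with the target. Two theorems support the method. The \emph{consistency} theorem says that zero loss, together with a monotonicity condition, yields the OT maps. The \emph{stability} theorem says that for Gaussian measures and quadratic potentials the loss controls the error, with no monotonicity condition.

The difficulty in the stability theorem is a question of signs. Many symmetric matrices carry one centered Gaussian to another, and only the positive definite one is optimal. The MMD cannot tell them apart, so positivity has to come from the HJ loss. The original proof diagonalizes the Hessian of the potential at every time, finds two approximate branches for each eigenvalue, and excludes a change of branch by a case analysis. A second branch argument and three coefficient estimates then give the error bound.

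\paragraph{Contributions.}
We replace both branch arguments by the inequality
\[
\|F(t)\|\le \|F(t)\|^2+C\LHJ^{1/3},\qquad F(0)=0,
\]
for an explicit continuous matrix $F(t)$. When the loss is small, $\|F(t)\|$ cannot take the value $1/2$, and positivity follows. The remaining steps are shortened as well (Table~\ref{tab:compare}). Beyond linear algebra and calculus, we use only the Fourier formula for the MMD and the Hopf--Lax formula.

The stability theorem as printed asserts a constant that stays bounded when the source covariance degenerates. This assertion is false (Remark~\ref{rem:sharp}). We prove a stronger rate under the original hypotheses, with an explicit factor that accounts for the degeneracy. The printed inequality follows for all values of the loss with the corrected constant, and for small $\LMMD$ with the constant as printed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
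\toprule
\textbf{Task} & \textbf{\citet{park2026ncf}} & \textbf{This paper}\\
\midrule
Positivity and invertibility & Moving eigenbasis, two branch arguments & $\|F\|\neq 1/2$\\
From MMD to moments & Separate geometric estimates & $|e^z-e^{z'}|\ge\frac12|z-z'|$\\
From covariance to map & H\"older bound for matrix square roots & One quadratic form\\
Error of the potential & Three coefficient estimates & Completing a square\\
Rate & $\LHJ^{1/3}+\LMMD^{1/4}$ & $\LHJ^{1/3}+\LMMD^{1/2}$\\
\bottomrule
\end{tabular}
\caption{The two proofs of stability, step by step.}\label{tab:compare}
\end{table}

\section{Preliminary}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\succ,\preceq$ for the order on symmetric matrices. The symbols $\nabla$, $\nabla^2$ and $D_x$ denote spatial derivatives. The transport cost is $\frac12|x-z|^2$ and the terminal time is $t_f=1$; see Remark~\ref{rem:general} for other values.

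\subsection{Transport Maps and the Loss}
Given a potential $u:\R^d\times[0,1]\to\R$, put $g=u(\cdot,0)$. Its forward and backward maps are
\[
T=\Id+\nabla g,\qquad S=\Id-\nabla u(\cdot,1).
\]
At a point $(x,t)$, define the velocity, the foot of the backward characteristic, and the residual by
\begin{equation}\label{eq:residual}
p=\nabla u(x,t),\qquad y=x-tp,\qquad R(x,t)=u(x,t)-\tfrac t2|p|^2-g(y).
\end{equation}
For a source $\mu$, a target $\nu$ and a probability measure $\varrho$ on $\R^d$, the loss is $\LHJ+\lambda\LMMD$ with $\lambda>0$ and
\[
\LHJ=\int_0^1\!\!\int_{\R^d} R(x,t)^2\rd\varrho(x)\rd t,\qquad \LMMD=\MMD(T_\sharp\mu,\nu)^2 .
\]
Here $\MMD(\alpha,\beta)^2=-\iint|x-x'|\rd(\alpha-\beta)(x)\rd(\alpha-\beta)(x')$ for probability measures with finite first moments, and $\LMMD=\infty$ if $T_\sharp\mu$ has no first moment. In terms of characteristic functions \citep{szekely2013energy},
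\begin{equation}\label{eq:fourier}
\MMD(\alpha,\beta)^2=c_d\int_{\R^d}\frac{|\widehat\alpha(\xi)-\widehat\beta(\xi)|^2}{|\xi|^{d+1}}\rd\xi,\qquad c_d>0 .
\end{equation}
Indeed, rotation and scaling give $|z|=c_d\int(1-\cos \xi\tp z)|\xi|^{-d-1}\rd\xi$, and \eqref{eq:fourier} follows by Fubini's theorem.

\subsection{Gaussian Transport}\label{sec:gauss}
Let $\mu=N(b_\mu,\Sigma_\mu)$ and $\nu=N(b_\nu,\Sigma_\nu)$ be nondegenerate. The OT map is $T^*(x)=A(x-b_\mu)+b_\nu$, where $A$ is the positive definite solution of $A\Sigma_\mu A=\Sigma_\nu$ \citep{knott1984optimal}. Define $g^*$ by $\Id+\nabla g^*=T^*$ and $g^*(0)=g(0)$. The second condition fixes an additive constant that the loss does not see. The true potential $u^*$ solves $\partial_tu^*+\frac12|\nabla u^*|^2=0$ with initial value $g^*$, and is given by the Hopf--Lax formula \citep[Section 3.3]{evans2010pde}:
\[
u^*(x,t)=\min_{q\in\R^d}\Big\{g^*(x-tq)+\tfrac t2|q|^2\Big\}.
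\]
The expression in braces is quadratic in $q$. Its Hessian is $tA_t$, where $A_t=(1-t)I+tA$, and its gradient is $tw$, where $w=q-\nabla g^*(x-tq)$. Completing the square gives, for \emph{every} $q\in\R^d$,
\begin{equation}\label{eq:square}
u^*(x,t)=g^*(x-tq)+\tfrac t2|q|^2-\tfrac t2\,w\tp A_t^{-1}w .
\end{equation}

\section{Related Works}
The implicit formula $R=0$ is due to \citet{park2025implicit}. The loss and both theorems studied here are due to \citet{park2026ncf}. Our references and comments concern the October 2025 arXiv version of that paper, and we know of no other proof of its stability theorem. Later work treats different questions. \citet{park2026fixed} bound errors by the residual of a fixed-point iteration for the Hopf--Lax minimizer, and \citet{park2026implicitot} analyze stochastic gradient descent for a dual OT objective.

We keep the overall plan of \citet{park2026ncf}, in which the MMD controls the moments and the HJ loss selects the sign. Lemmas~\ref{lem:time} and~\ref{lem:mmd} below are versions of their two auxiliary lemmas, with shorter proofs. The idea of differentiating the implicit formula also appears in their consistency proof, at the terminal time and with zero residual.

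Two classical ideas enter as well. The gap between an almost idempotent near zero and one far from zero is a standard tool in Banach algebras and operator $K$-theory. The duality argument that ends our consistency proof is the optimality criterion of \citet{knott1984optimal}. Our contribution is to identify the almost idempotent matrix in this problem and to derive the estimates from it.

\section{The Defect of the Characteristics}
The backward characteristic from $(x,t)$ has velocity $p$ and reaches $y$ at time zero. The forward characteristic from $y$ has velocity $\nabla g(y)$. We compare the two through
\[
e=p-\nabla g(y),\qquad P=I-t\nabla^2u(x,t),\qquad M=I+t\nabla^2g(y),\qquad F=I-MP .
\]
The matrices $P$ and $M$ are the Jacobians of the backward and forward flows, so $F$ measures their failure to be inverse to each other.

\begin{proposition}[Defect identities]\label{prop:defect}
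If $u$ is $C^2$ in $x$ for each $t$, then
\begin{equation}\label{eq:defect}
\nabla R=Pe,\qquad t\,D_xe=F .
\end{equation}
If $u$ is quadratic in $x$ for each $t$, then moreover
\begin{equation}\label{eq:idempotent}
(I-F)e=M\nabla R,\qquad F-F^2=tM\nabla^2R .
\end{equation}
\end{proposition}
The calculation is in Appendix~\ref{app:defect}. By \eqref{eq:idempotent}, a small residual makes $F$ almost idempotent.

\section{Theoretical Analyses}

\paragraph{Consistency Analysis.}
Case (a) below contains Theorem 5.1 of \citet{park2026ncf}. Case (b) shows that for smooth potentials the loss itself enforces monotonicity.

\begin{theorem}[Consistency]\label{thm:consistency}
Let $\mu,\nu$ have finite second moments, and let $\varrho$ give positive mass to every nonempty open set. Let $u\in C^1(\R^d\times[0,1])$ satisfy $\LHJ+\lambda\LMMD=0$. Assume one of the following:
\begin{enumerate}
\item[(a)] $S$ is a $C^1$ bijection of $\R^d$ with $D_xS\succ0$ everywhere;
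\item[(b)] $\nabla^2u$ exists and is continuous on $\R^d\times[0,1]$.
\end{enumerate}
Then $T$ is the OT map from $\mu$ to $\nu$, and $S=T^{-1}$ is the OT map from $\nu$ to $\mu$.
\end{theorem}
Appendix~\ref{app:consistency} contains the proof.

\paragraph{Stability Analysis.}
Let $\mu,\nu$ be as in Section~\ref{sec:gauss}, and let $\sigma>0$ be the smallest eigenvalue of $\Sigma_\mu$. As in the original proof, $\varrho$ is the uniform distribution on $Q=[-1,1]^d$ and
\[
u(x,t)=-\big(\tfrac12x\tp\theta_2(t)x+\theta_1(t)\tp x+\theta_0(t)\big),\qquad \theta_2(t)\text{ symmetric}.
\]
The hypotheses are those of \citet[Assumption 5.3]{park2026ncf}.

\begin{assumption}\label{ass}
The path $\theta=(\theta_2,\theta_1,\theta_0)$ has supremum norm and Lipschitz constant at most $K$. The means and covariances of $\mu$ and $\nu$ have norm at most $K$. The smallest eigenvalue of $A$ is $\lambda_A>0$.
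\end{assumption}

\begin{theorem}[Stability]\label{thm:stability}
Under Assumption~\ref{ass}, there is a constant $C=C(d,K,\lambda_A)$ such that
\begin{equation}\label{eq:main}
\Err:=\|u-u^*\|_{L^\infty(Q\times[0,1])}+\|T-T^*\|_{L^\infty(Q)}\le C\big(\LHJ^{1/3}+\sigma^{-2}\LMMD^{1/2}\big).
\end{equation}
\end{theorem}
Appendix~\ref{app:stability} contains the proof. Under Assumption~\ref{ass}, the first moments of $T_\sharp\mu$ and $\nu$, and hence $\LMMD$, are bounded in terms of $d$ and $K$. Therefore \eqref{eq:main} implies the inequality of \citet[Theorem 5.4]{park2026ncf},
\begin{equation}\label{eq:original}
\Err\le C'\big(\LHJ^{1/3}+\LMMD^{1/4}\big),
\end{equation}
with $C'=C'(d,K,\lambda_A,\sigma)$. Whenever $\LMMD\le\sigma^8$, it gives \eqref{eq:original} with $C'=C(d,K,\lambda_A)$, which is the dependence claimed there.

\begin{remark}[On the constant and the exponents]\label{rem:sharp}
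Let $d=K=1$ and $0<h\le\frac12$. In each example below, $\lambda_A$ does not depend on $h$.
\begin{enumerate}
\item[(i)] \emph{No constant depending only on $d,K,\lambda_A$ makes \eqref{eq:original} true in general.} Take $u=0$, $\mu=N(0,h^2)$ and $\nu=N(0,4h^2)$. Then $A=2$, $\LHJ=0$, and $\LMMD$ is a constant multiple of $h$ by scaling. Yet $\|T-T^*\|_{L^\infty(Q)}=1$. In the original proof, $\sigma$ enters through a multiplication by $\Sigma_\mu^{-1/2}$ in Step~1.
\item[(ii)] \emph{The exponent $1/3$ is optimal.} Take $\mu=\nu=N(0,1)$ and $u(x,t)=\max\{h-|t-\frac12|,0\}$. Then $R=u$ and $u^*=0$, so $\LHJ=2h^3/3$, $\LMMD=0$ and $\Err=h$.
\item[(iii)] \emph{The exponent $1/2$ is optimal.} Take $u=0$, $\mu=N(0,1)$ and $\nu=N(h,1)$. Then $\LHJ=0$ and $\Err\ge h$, while $\LMMD\le c_1\sqrt\pi\,h^2$ by \eqref{eq:fourier}.
\end{enumerate}
We do not claim that the power of $\sigma$ in \eqref{eq:main} is optimal.
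\end{remark}

\begin{remark}[On other horizons and weights]\label{rem:general}
For a terminal time $t_f\ne1$, pass to $t_fu(x,t_fs)$ with $s\in[0,1]$. This preserves both transport maps and multiplies $\LHJ$ by $t_f$. The stability proof also applies to any $\varrho$ with a density and a finite fourth moment, because it only needs $L^2(\varrho)$ to define a norm on quadratic polynomials. The constant then depends on $t_f$ and $\varrho$ as well.
\end{remark}

\section{Conclusion}
The implicit HJ loss selects the optimal map because it keeps the Jacobians of the forward and backward flows nearly inverse to each other, so neither can become singular. This gives short proofs of consistency and of Gaussian stability, the latter with optimal exponents. The identities \eqref{eq:defect} hold for all smooth potentials. To extend stability beyond quadratic ones, one would need to control the derivatives of $R$ by the loss and to handle the dependence of $M$ and $F$ on $x$.

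\appendix
\section{Proof}

\subsection{Proof of Proposition~\ref{prop:defect}}\label{app:defect}
Since $D_xy=P$ is symmetric, the chain rule gives
\begin{align*}
\nabla R&=p-t(\nabla^2u)\,p-P\nabla g(y)=Pe,\\
t\,D_xe&=t\nabla^2u-t\nabla^2g(y)P=(I-P)-(M-I)P=F .
\end{align*}
Hence $M\nabla R=MPe=(I-F)e$. For quadratic $u$, the matrices $M$ and $F$ do not depend on $x$. Applying $tD_x$ to this identity then gives $tM\nabla^2R=(I-F)F$. \qed

\subsection{Proof of Theorem~\ref{thm:consistency}}\label{app:consistency}
The residual is continuous and $\LHJ=0$, so $R\equiv0$. By \eqref{eq:fourier}, $T_\sharp\mu=\nu$.

\medskip\noindent\textbf{Step 1.} Assume (a). Put $\phi(z)=\frac12|z|^2+g(z)$, $\psi(x)=\frac12|x|^2-u(x,1)$, and
\[
G(z,x)=\phi(z)+\psi(x)-z\tp x=\tfrac12|x-z|^2+g(z)-u(x,1).
\]
For fixed $z$, this function is convex in $x$ with gradient $S(x)-z$. It is therefore minimal at $x=S^{-1}(z)$, where its value is $-R(x,1)=0$. Thus $G\ge0$. At any zero of $G$ we must have $\nabla_zG=T(z)-x=0$. So $T=S^{-1}$, and $G$ vanishes exactly on the graph of $T$.

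Since $G\ge0$, both $\phi$ and $\psi$ have affine lower bounds. Also, $\phi(z)+\psi(T(z))=z\tp T(z)$ is $\mu$-integrable by the moment assumption. Hence $\phi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. The cost of a coupling $\pi$ of $\mu$ and $\nu$ therefore equals $\int G\rd\pi$ plus a finite constant independent of $\pi$. The coupling carried by the graph of $T$ is the unique minimizer, which proves the claims for $T$ and $S$.

\medskip\noindent\textbf{Step 2.} We show that (b) implies (a). The set $\{F=0\}\subset\R^d\times[0,1]$ is closed and contains $\R^d\times\{0\}$. Near any of its points $P$ is invertible, so \eqref{eq:defect} gives first $e=0$ and then $F=0$ in a neighborhood. The set is thus also open, and by connectedness $MP=I$ and $e=0$ everywhere. The symmetric matrix $P$ is never singular and equals $I$ at $t=0$, so $P\succ0$ throughout. In particular, $D_xS\succ0$.

The equation $e(\cdot,1)=0$ says that $T\circ S=\Id$. Hence $S$ is injective, and its range is the closed set $\{z:S(T(z))=z\}$. The range is open by the inverse function theorem, so it is all of $\R^d$. \qed

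\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}
Write $\eps=\LHJ^{1/3}$ and $\delta=\LMMD^{1/2}$. Constants $C$ may vary between occurrences and, unless stated otherwise, depend only on $d,K,\lambda_A$. We need one lemma for each term of the loss.

\begin{lemma}\label{lem:time}
On $Q\times[0,1]$ we have $|R|+|\nabla R|+\|\nabla^2R\|\le C\eps$.
\end{lemma}
\begin{proof}
The function $R(\cdot,t)$ is a polynomial of degree at most two, whose coefficients are fixed polynomials in $t,\theta(t),\theta(0)$. So $f(t)=\|R(\cdot,t)\|_{L^2(\varrho)}$ is $C$-Lipschitz. As $f(0)=0$,
\[
f(t)^3=3\int_0^tf^2f'\le C\int_0^1f^2=C\eps^3 .
\]
All norms on the polynomials of degree at most two are equivalent, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:mmd}
Let $\alpha=N(b,\Sigma)$ and $\beta=N(b',\Sigma')$, possibly degenerate, have means and covariances of norm at most $L$. Then $|b-b'|+\|\Sigma-\Sigma'\|\le C(d,L)\,\MMD(\alpha,\beta)$.
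\end{lemma}
\begin{proof}
We have $\widehat\alpha=e^{z}$ with $z=ib\tp\xi-\frac12\xi\tp\Sigma\xi$, and likewise $\widehat\beta=e^{z'}$. Choose $r=r(L)\in(0,1]$ so that $|z|,|z'|\le\frac13$ for $|\xi|\le r$. On the disc of radius $\frac13$, the derivative of $e^z-z$ has modulus at most $e^{1/3}-1<\frac12$. Hence $|e^z-e^{z'}|\ge\frac12|z-z'|$, and \eqref{eq:fourier} gives
\[
\MMD(\alpha,\beta)^2\ge\frac{c_d}4\int_{|\xi|\le r}\Big[\big((b-b')\tp\xi\big)^2+\tfrac14\big(\xi\tp(\Sigma-\Sigma')\xi\big)^2\Big]\rd\xi .
\]
The right side is a positive definite quadratic form in $(b-b',\Sigma-\Sigma')\in\R^d\times\R^{d\times d}_{\mathrm{sym}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The map $T$ is affine with symmetric linear part $B=I-\theta_2(0)$. The matrices $M$ and $F$ depend only on $t$, and $M(1)=B$. Note that $\|M\|\le C$ and $\sigma\le K$.

\medskip\noindent\textbf{Step 1.} We use the HJ loss. By \eqref{eq:idempotent} and Lemma~\ref{lem:time},
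\[
\|F(t)\|\le\|F(t)\|^2+C_0\eps,\qquad C_0=C_0(d,K,\lambda_A)\ge1 .
\]
Suppose that $\eps<\eps_0:=1/(4C_0)$. Then $\|F(t)\|$ never equals $\frac12$. Since $F$ is continuous and $F(0)=0$, we get $\|F(t)\|<\frac12$ for all $t$. Hence $MP=I-F$ is invertible. The symmetric matrix $M(t)$ starts at $I$ and is never singular, so it stays positive definite. Moreover, the first identity in \eqref{eq:idempotent} gives $|e|\le2|M\nabla R|$. We conclude that
\begin{equation}\label{eq:step1}
\eps<\eps_0\quad\Longrightarrow\quad B\succ0\quad\text{and}\quad |e|\le C\eps\ \text{ on }Q\times[0,1].
\end{equation}

\medskip\noindent\textbf{Step 2.} We use the MMD loss. Since $T_\sharp\mu=N(T(b_\mu),B\Sigma_\mu B)$, Lemma~\ref{lem:mmd} gives
\begin{equation}\label{eq:moments}
|T(b_\mu)-b_\nu|+\|B\Sigma_\mu B-A\Sigma_\mu A\|\le C\delta .
\end{equation}
Let $s$ be an eigenvalue of the symmetric matrix $W=A^{-1/2}BA^{-1/2}$. There is a unit vector $v$ with $Bv=sAv$, and then
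\[
v\tp(B\Sigma_\mu B-A\Sigma_\mu A)v=(s^2-1)\,(Av)\tp\Sigma_\mu(Av).
\]
The last quadratic form is at least $\sigma\lambda_A^2$. Therefore
\begin{equation}\label{eq:step2}
\|W^2-I\|\le C\delta/\sigma .
\end{equation}

\medskip\noindent\textbf{Step 3.} We dispose of large losses. Since $\|A_t^{-1}\|\le\max\{1,\lambda_A^{-1}\}$, formula \eqref{eq:square} with $q=0$ gives the crude bound $\Err\le C(1+\|A\|)^2$. From $\sigma A^2\preceq A\Sigma_\mu A=\Sigma_\nu\preceq KI$ we obtain $\Err\le C/\sigma$. If $\|W^2-I\|>\frac12$, then $1\le C\delta/\sigma$ by \eqref{eq:step2}, and \eqref{eq:main} follows. Otherwise
\[
A\preceq2A^{1/2}W^2A^{1/2}=2BA^{-1}B,
\]
so $\|A\|\le C$ and $\Err\le C$. This proves \eqref{eq:main} if $\eps\ge\eps_0$. We may thus assume that $\|A\|\le C$ and $\eps<\eps_0$.

\medskip\noindent\textbf{Step 4.} We estimate the errors. By \eqref{eq:step1}, $W\succ0$, so $\|W-I\|\le\|W^2-I\|$. As $B-A=A^{1/2}(W-I)A^{1/2}$, the bounds \eqref{eq:moments} and \eqref{eq:step2} give, for all $z\in\R^d$,
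\begin{equation}\label{eq:map}
|T(z)-T^*(z)|=|(B-A)(z-b_\mu)+T(b_\mu)-b_\nu|\le C(1+|z|)\,\delta/\sigma .
\end{equation}
Now fix $(x,t)\in Q\times[0,1]$, so that $|p|,|y|\le C$. Subtracting \eqref{eq:square} with $q=p$ from the definition \eqref{eq:residual} of $R$ gives
\[
u(x,t)-u^*(x,t)=R(x,t)+(g-g^*)(y)+\tfrac t2\,w\tp A_t^{-1}w,\qquad w=p-\nabla g^*(y).
\]
The first term is at most $C\eps$ in absolute value by Lemma~\ref{lem:time}. The second is at most $C\delta/\sigma$ by \eqref{eq:map}, since $g-g^*$ vanishes at the origin and has gradient $T-T^*$. For the third, $|w|\le C$ because $\|A\|\le C$. Also $w=e+T(y)-T^*(y)$, so $|w|\le C(\eps+\delta/\sigma)$ by \eqref{eq:step1} and \eqref{eq:map}. Altogether $\Err\le C(\eps+\delta/\sigma)$, and $\sigma\le K$ gives \eqref{eq:main}.
\end{proof}

\end{document}
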